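\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Stability or one-sided optimality:\\ anonymous and consistent mechanisms\\ for two-sided matching problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study marriage markets of variable size in which the two sides are equally numerous and every agent strictly ranks the whole opposite side. A matching mechanism selects a nonempty set of matchings in each market. It is anonymous if names within a side play no role, and consistent if a selected matching remains selected when some of its couples leave. We determine how close to resoluteness such a mechanism can get. Every anonymous and consistent mechanism contains one of eight mechanisms: the one selecting all stable matchings, the one selecting all matchings that are Pareto optimal for the women, its counterpart for the men, and the five obtained from these by reversing the lists of one or both sides. If the mechanism never gives everybody their last choice, only the first three remain, and stability is the only one of the three that is gender fair. The classification also settles the existence problem for every solution concept defined by objections that concern only how the members of some couples rank one another. Such objections can be avoided in every market if and only if deferred acceptance or serial dictatorship, run on true or reversed lists, always avoids them. The proofs rest on a Ramsey-type theorem for matchings, obtained by a random construction.
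\end{abstract}

\section{Introduction}

This paper asks which principles can guide the choice of a matching in a market with two sides. We work in the marriage model of Gale and Shapley (1962). There are as many women as men, each individual ranks all the individuals on the other side by a linear order, and everybody must receive a partner.

Two principles dominate the theory. The first is stability: no woman and man should prefer each other to their partners. The deferred acceptance algorithm shows that this is always attainable. The second is Pareto optimality for one side. It is attained by serial dictatorship, in which the members of that side pick their partners in turn and the other side has no say. The two principles conflict (Roth, 1982). Other appealing requirements, such as exchange stability (Alcalde, 1995), cannot always be met. Negative results of this kind have been found one example at a time, and they leave open whether some third principle has been overlooked.

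The question is closely tied to fairness. A matching mechanism selects a set of matchings for every preference profile, and it is resolute if this set is always a singleton. It is anonymous if it ignores names within each side, and symmetric, or gender fair, if it also treats the two sides alike (Masarani and Gokturk, 1989, \"Ozkal-Sanver, 2004). Endriss (2020) shows that resoluteness and stability are incompatible with an equal treatment of the sides once there are three couples. Bubboloni, Gori and Meo (2025) prove that resolute and symmetric mechanisms exist exactly when the number of couples is odd. They also prove that none of them is minimally optimal: at some profile, each of them gives every individual her or his last choice. A sensible fair mechanism must therefore leave some ties, and one would like to know how far it can be refined.

Those authors study refinements for a fixed population. There, a tie concerning two couples may be broken by inspecting the lists of individuals who have nothing at stake. We let the population vary and exclude this by the classical requirement of consistency: if a matching is selected and some of its couples leave, what remains is selected in the smaller market (see Thomson, 2011). We call a mechanism \emph{admissible} if it is nonempty valued, anonymous and consistent. We call it \emph{irreducible} if, moreover, no proper refinement of it is admissible. Let $ST$, $PO_W$ and $PO_M$ select, respectively, all stable matchings, all matchings that are Pareto optimal for the women, and all matchings that are Pareto optimal for the men. Our main findings are the following.

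\begin{itemize}
\item[(A)] There are exactly eight irreducible mechanisms, and every admissible mechanism contains one of them. They are $ST$, $PO_W$, $PO_M$ and the five mechanisms obtained from these by reversing the lists of one or both sides (Theorem~\ref{eight}).
\item[(B)] Every admissible and minimally optimal mechanism contains $ST$, $PO_W$ or $PO_M$. The only irreducible mechanism that is symmetric and minimally optimal is $ST$ (Theorem~\ref{three}).
\end{itemize}

In both statements the same alternative holds for all markets at once. Note that (A) assumes nothing about efficiency, incentives or blocking. By (B), an admissible and minimally optimal mechanism that rejects a single stable matching in a single market must accept, in every market, the outcome of every serial dictatorship of one fixed side. Such a mechanism is very far from resolute, and this leads to the next result.

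\begin{itemize}
\item[(C)] Among admissible and minimally optimal mechanisms, $ST$ is the only one that is resolute on two-couple markets wherever symmetry permits. For every sufficiently large market size, it also minimizes within that class the average number of selected matchings (Theorem~\ref{resolute}).
\end{itemize}

The classification can also be read as a statement about existence theorems. Call an \emph{objection} any pattern formed by some couples together with the way their members rank one another. Blocking pairs, profitable exchanges and trading cycles are all described by objections.

\begin{itemize}
\item[(D)] A family of objections, finite or infinite, can be avoided in every market if and only if one of the eight mechanisms in (A) contains no member of the family (Theorem~\ref{objections}).
\end{itemize}

Thus every existence theorem of this form follows from deferred acceptance or from serial dictatorship. For a finite family, (D) replaces the search for a counterexample by eight elementary checks. Criteria that use names, or ranks computed in the whole market, such as the Rawlsian equity of Ekici, Ertemel and Yenmez (2026), are not of this form.

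The closest earlier result is due to Sasaki and Toda (1992). In the same model, they characterize $ST$ by anonymity, consistency, Pareto optimality and converse consistency. The last axiom requires a matching to be selected whenever all its two-couple restrictions are. Their theorem was extended to markets with single individuals by Nizamogullari and \"Ozkal-Sanver (2014), who use gender fairness, and by Klaus (2017). Toda (2006) characterizes stability by consistency, weak unanimity and population monotonicity. The fact that $ST$ has no proper nonempty valued consistent refinement also comes from this literature. For house allocation, Ergin (2000) derives serial dictatorship from consistency and neutrality of resolute rules. Converse consistency makes a mechanism depend only on its behavior on two couples. We do not assume it, so our mechanisms may impose conditions on arbitrarily many couples. To our knowledge, the minimal elements of this much larger class have not been determined before.

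Our method comes from Ramsey theory. For each $k$ we construct one market in which \emph{every} matching contains all the $k$-couple patterns of one of the eight mechanisms (Theorem~\ref{universal}). Preferences are generated by random scores. A matching of $N$ couples controls only $N$ of the $N^2$ pairs of scores, and the others stay generic. The eight mechanisms correspond to the four quadrants and the four half-axes of the plane from which the scores are drawn. The idea of defeating all $N!$ arrangements of a structure by one random choice is familiar from the work of Ne\v{s}et\v{r}il and R\"odl (1978) on ordered graphs. The ingredient specific to matching is the shape of the sets of scores.

Section~\ref{prelim} fixes notation and Section~\ref{setup} describes the model. Section~\ref{main} states the problem and the results. Section~\ref{outside} extends (B), for matchings that leave nobody single, to individually rational and weakly unanimous mechanisms in the model with outside option. Section~\ref{conclusions} lists open questions. The proofs are in the appendices.

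\section{Basic preliminaries}\label{prelim}

For a positive integer $k$ we write $[k]=\{1,\dots,k\}$. The rank of an element in a linear order on a finite set is its position, the best element having rank $1$. Reversing a linear order means reversing all its comparisons. We use the standard fact that a finite directed graph has no directed cycle if and only if its vertices can be numbered so that every arc goes from a smaller number to a larger one.

\section{Setup of the model}\label{setup}

\subsection{Preference profiles and matchings}

Let $\mathbb W$ and $\mathbb M$ be disjoint countably infinite sets of potential women and men. A \emph{preference profile} $p$ of size $n\ge1$ consists of sets $W\subseteq\mathbb W$ and $M\subseteq\mathbb M$ with $|W|=|M|=n$, a linear order $\succ_x$ on $M$ for each $x\in W$, and a linear order $\succ_y$ on $W$ for each $y\in M$. A \emph{matching} for $p$ is a partition of $W\cup M$ into $n$ couples $(x,y)\in W\times M$. The set of these matchings is denoted by $\mathcal M(p)$.

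A \emph{renaming} of $p$ is an injection $\varphi:W\cup M\to\mathbb W\cup\mathbb M$ of one of two kinds. It is \emph{side-preserving} if $\varphi(W)\subseteq\mathbb W$ and $\varphi(M)\subseteq\mathbb M$, and \emph{side-exchanging} if $\varphi(W)\subseteq\mathbb M$ and $\varphi(M)\subseteq\mathbb W$. Replacing every name $z$ by $\varphi(z)$ turns $p$ into a profile $p^\varphi$, and $\mu\in\mathcal M(p)$ into $\mu^\varphi\in\mathcal M(p^\varphi)$.

A \emph{configuration} is a pair $(p,\mu)$ with $\mu\in\mathcal M(p)$, and its size is the size of $p$. A \emph{subconfiguration} is obtained by keeping a nonempty set of couples and restricting the lists of their members to the individuals kept. A configuration \emph{contains a copy} of the configuration $X$ if one of its subconfigurations is obtained from $X$ by a side-preserving renaming.

\begin{definition}
A matching $\mu\in\mathcal M(p)$ is:
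\begin{itemize}
\item \emph{stable} if no woman and man prefer each other to their partners;
\item \emph{Pareto optimal for the women} if no matching makes some woman better off and no woman worse off, and similarly for the men;
\item \emph{minimally optimal} if $p$ has size $1$ or some individual is not matched with her or his last choice.
\end{itemize}
\end{definition}

The last notion is due to Bubboloni, Gori and Meo (2025). We have only added the convention for size~$1$.

\subsection{Matching mechanisms}

A \emph{matching mechanism} $F$ assigns a set $F(p)\subseteq\mathcal M(p)$ to every profile $p$ of every size. We say that the configuration $(p,\mu)$ \emph{belongs to} $F$ if $\mu\in F(p)$, and that $F$ \emph{rejects} it otherwise. We write $F'\subseteq F$ if $F'(p)\subseteq F(p)$ for all $p$. In that case $F'$ is a \emph{refinement} of $F$, and $F$ \emph{contains} $F'$.

\begin{definition}
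A matching mechanism $F$ is:
\begin{itemize}
\item \emph{decisive} if $F(p)\ne\varnothing$ for all $p$;
\item \emph{resolute at} $p$ if $|F(p)|=1$, and \emph{resolute} if this holds for all $p$;
\item \emph{anonymous} if $F(p^\varphi)=\{\mu^\varphi:\mu\in F(p)\}$ for all $p$ and all side-preserving renamings $\varphi$;
\item \emph{symmetric} if the same equality holds for all $p$ and all renamings;
\item \emph{consistent} if every subconfiguration of a configuration belonging to $F$ belongs to $F$;
\item \emph{minimally optimal} if it selects only minimally optimal matchings.
\end{itemize}
It is \emph{admissible} if it is decisive, anonymous and consistent. It is \emph{irreducible} if it is admissible and has no admissible refinement other than itself.
\end{definition}

\subsection{The basic mechanisms}

Recall the mechanisms $ST$, $PO_W$ and $PO_M$ from the introduction. For $\varepsilon,\delta\in\{1,-1\}$, let $p[\varepsilon,\delta]$ be obtained from $p$ by reversing the women's lists if $\varepsilon=-1$ and the men's lists if $\delta=-1$.

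\begin{definition}
The eight \emph{basic mechanisms} are given, for $\varepsilon,\delta\in\{1,-1\}$, by
\[
B_{\varepsilon,\delta}(p)=ST(p[\varepsilon,\delta]),\qquad
B_{\varepsilon,0}(p)=PO_W(p[\varepsilon,1]),\qquad
B_{0,\delta}(p)=PO_M(p[1,\delta]).
\]
\end{definition}

In particular $B_{1,1}=ST$, $B_{1,0}=PO_W$ and $B_{0,1}=PO_M$. Given a configuration with couples numbered $(x_1,y_1),\dots,(x_h,y_h)$, define its \emph{signs}, for $i\ne j$, by
\[
s_{ij}=\begin{cases}1&\text{if }y_j\succ_{x_i}y_i,\\-1&\text{otherwise,}\end{cases}
\qquad
t_{ij}=\begin{cases}1&\text{if }x_i\succ_{y_j}x_j,\\-1&\text{otherwise.}\end{cases}
\]
Thus $(s_{ij},t_{ij})$ records how $x_i$ and $y_j$ compare each other with their own partners. Every choice of signs arises from some configuration. The next two propositions are proved in Appendix~\ref{app-basic}.

\begin{proposition}\label{signs}
Let $\varepsilon,\delta\in\{1,-1\}$. A configuration belongs to:
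\begin{itemize}
\item[$(i)$] $B_{\varepsilon,\delta}$ if and only if $(s_{ij},t_{ij})\ne(\varepsilon,\delta)$ for all $i\ne j$;
\item[$(ii)$] $B_{\varepsilon,0}$ if and only if its couples can be numbered so that $s_{ij}=\varepsilon$ implies $i<j$;
\item[$(iii)$] $B_{0,\delta}$ if and only if its couples can be numbered so that $t_{ij}=\delta$ implies $j<i$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{basic}
The basic mechanisms are admissible, and none of them is a refinement of another. The minimally optimal ones are $ST$, $PO_W$ and $PO_M$. The two-couple configuration $\Omega$ in which everybody has her or his last choice belongs to each of the other five.
\end{proposition}

\section{Research problem and main results}\label{main}

\subsection{The research problem}

Anonymity and consistency are each compatible with resoluteness. Deferred acceptance with the women proposing is resolute and anonymous. Serial dictatorship with a fixed order on $\mathbb W$ is resolute and consistent. The familiar mechanisms having both properties, such as $ST$ or the set of all Pareto optimal matchings, leave ties. We therefore pose a variable-population counterpart of the refinement problem of Bubboloni, Gori and Meo (2025).

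\medskip
\noindent\textbf{Main Problem.} Determine how far an admissible mechanism can be refined while staying admissible, and which of the resulting mechanisms are symmetric and minimally optimal.
\medskip

\subsection{A preliminary existence result}

Everything rests on the following theorem, which involves no axioms. Its proof occupies Appendices~\ref{app-random} and~\ref{app-universal}.

\begin{theorem}\label{universal}
There is a constant $c$ such that, for every $k\ge2$, some profile $p_k$ of size at most $k^{ck}$ has the following property. For every $\mu\in\mathcal M(p_k)$ there is a basic mechanism $B$ such that $(p_k,\mu)$ contains a copy of every configuration of size at most $k$ belonging to $B$.

Conversely, every profile with this property has size at least $((k-1)!)^2$.
\end{theorem}

The size of $p_k$ is thus optimal up to the constant in the exponent.

\subsection{Classification and characterization results}\label{results}

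The results below are proved in Appendix~\ref{app-main}. The first two solve the Main Problem.

\begin{theorem}\label{eight}
Every admissible mechanism contains a basic mechanism. The irreducible mechanisms are exactly the eight basic mechanisms.
\end{theorem}

No basic mechanism is resolute. Hence no admissible mechanism is resolute, and the two resolute mechanisms recalled above show that neither anonymity nor consistency can be dropped from Theorem~\ref{eight}.

\begin{theorem}\label{three}
Let $F$ be admissible and minimally optimal. Then $ST\subseteq F$, $PO_W\subseteq F$ or $PO_M\subseteq F$. If $F$ is also symmetric, then $ST\subseteq F$ or $PO_W\cup PO_M\subseteq F$. The only irreducible, symmetric and minimally optimal mechanism is $ST$.
\end{theorem}

Within this class there are therefore two ways of being fair to the two sides. One accepts all stable matchings. The other accepts whatever either side could impose by serial dictatorship. The second does not entail the first. Indeed, the three-couple configuration with $(s_{i,i+1},t_{i,i+1})=(1,-1)$ and $(s_{i+1,i},t_{i+1,i})=(-1,1)$, indices modulo $3$, is stable and is Pareto optimal for neither side.

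A very small amount of resoluteness decides in favor of stability. Say that a profile has \emph{common preferences} if all women have the same list and all men have the same list. Call a profile of size $2$ \emph{cyclic} if the map sending each individual to her or his first choice is a $4$-cycle. This $4$-cycle is a renaming that fixes the profile and interchanges its two matchings. So no symmetric mechanism is resolute at a cyclic profile, as observed by Bubboloni, Gori and Meo (2025). Finally, for an anonymous $F$, let $a_n(F)$ be the average of $|F(p)|$ over all the profiles on fixed sets of $n$ women and $n$ men.

\begin{theorem}\label{resolute}
Let $F$ be admissible and minimally optimal.
\begin{itemize}
\item[$(i)$] If $F(p)\ne\mathcal M(p)$ for some profile $p$ with common preferences, then $ST\subseteq F$.
\item[$(ii)$] $F=ST$ if and only if $F$ is resolute at every non-cyclic profile of size $2$.
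\item[$(iii)$] Either $ST\subseteq F$, or $a_n(F)\ge2^{n/6}$ for all $n\ge2$.
\item[$(iv)$] There is $n_0$, independent of $F$, such that $a_n(F)\ge a_n(ST)$ for every $n\ge n_0$, with equality only if $F$ and $ST$ agree on all profiles of size $n$.
\end{itemize}
\end{theorem}

We turn to existence theorems. Let $\mathcal O$ be a set of configurations, regarded as objections. A matching $\mu\in\mathcal M(p)$ \emph{avoids} $\mathcal O$ if $(p,\mu)$ contains no copy of a member of $\mathcal O$.

\begin{theorem}\label{objections}
For every set $\mathcal O$ of configurations, the following are equivalent:
\begin{itemize}
\item[$(i)$] every profile has a matching that avoids $\mathcal O$;
\item[$(ii)$] some basic mechanism rejects every member of $\mathcal O$.
\end{itemize}
If all members of $\mathcal O$ have size at most $k$, where $k\ge2$, these conditions hold if and only if the single profile $p_k$ has a matching that avoids $\mathcal O$. If $\mathcal O$ is given as a finite list, they can be tested in polynomial time.
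\end{theorem}

For example, suppose we object whenever both members of a couple would like to swap partners with the same other couple. The objections are the two-couple configurations with $s_{12}=t_{21}=1$. The one with $t_{12}=s_{21}=-1$ belongs to $ST$, $PO_W$ and $PO_M$. The one with $t_{12}=s_{21}=1$ is $\Omega$, which belongs to the other five basic mechanisms. Hence, in some market, every matching is open to this objection.

\section{A generalization: the model with outside option}\label{outside}

In a \emph{generalized profile} the finite sets $W$ and $M$ may have different sizes, and each individual linearly orders the opposite side together with the option of staying single. Partners ranked above this option are \emph{acceptable}. A \emph{generalized matching} partitions $W\cup M$ into couples and single individuals. It is \emph{complete} if nobody is single, and \emph{individually rational} if every matched individual has an acceptable partner. A subconfiguration now keeps any nonempty set of couples and single individuals. With this understanding, generalized mechanisms and their admissibility are defined as before.

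A generalized mechanism is \emph{individually rational} if it selects only individually rational matchings. It is \emph{weakly unanimous} if, whenever a complete matching gives everybody her or his first choice, it selects that matching alone (Toda, 2006).

Let $\overline{ST}$ select the individually rational matchings in which no woman and man prefer each other to what they receive. Let $\overline{PO}_W$ select the individually rational matchings that are not Pareto dominated, for the women, by another individually rational matching. Define $\overline{PO}_M$ in the same way for the men. The next result is proved in Appendix~\ref{app-main}.

\begin{theorem}\label{generalized}
Let $F$ be an admissible, individually rational and weakly unanimous generalized mechanism. Then there is $B\in\{\overline{ST},\overline{PO}_W,\overline{PO}_M\}$ such that, for every generalized profile $p$, every complete matching in $B(p)$ lies in $F(p)$.
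\end{theorem}

The word ``complete'' cannot be removed. Let $F$ select, among the individually rational matchings with the largest number of couples, those that are Pareto optimal for the whole population. A Pareto improvement of an individually rational matching is individually rational and leaves no matched individual single, so $F$ is decisive. A larger or a Pareto dominating matching of a subconfiguration extends to the whole market, so $F$ is consistent. It clearly satisfies the other hypotheses. Now take two women and two men. Let $x_1$ and $y_1$ rank each other first and accept everybody, let $x_2$ accept only $y_1$, and let $y_2$ accept only $x_1$. The matching whose only couple is $(x_1,y_1)$ is selected by all three mechanisms in Theorem~\ref{generalized}, but not by $F$.

\section{Conclusions and future research}\label{conclusions}

In balanced markets with complete strict lists, anonymity and consistency leave eight irreducible mechanisms. Minimal optimality reduces them to three, and gender fairness to one. Stability thus emerges from equal treatment and the wish to leave few ties, without any assumption about what pairs can do on their own.

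Several questions remain. We have not determined the irreducible mechanisms in the model with outside option, where the example above shows that the three natural candidates do not suffice. Weak orders and many-to-one markets raise the same problem. One may also weaken anonymity to invariance under a smaller group of renamings, in the spirit of the levels of symmetry of Bubboloni, Gori and Meo (2025), and ask for which groups the list of irreducible mechanisms stays finite.

\appendix

\section{The basic mechanisms}\label{app-basic}

\begin{proof}[Proof of Proposition~\ref{signs}]
Reversing the women's lists changes every $s_{ij}$ to its opposite, and reversing the men's lists does the same to every $t_{ij}$. So we may assume $\varepsilon=\delta=1$. Then $(i)$ is the definition of stability.

For $(ii)$, draw an arc $i\to j$ when $s_{ij}=1$. Trading partners along a directed cycle is a Pareto improvement for the women. Conversely, in any such improvement the women who change partner strictly gain and permute their partners among themselves, which produces a directed cycle. Hence the configuration belongs to $PO_W$ if and only if the graph has no directed cycle, and $(ii)$ follows. For $(iii)$, use the arcs $j\to i$ with $t_{ij}=1$.
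\end{proof}

\begin{proof}[Proof of Proposition~\ref{basic}]
Every profile has a stable matching (Gale and Shapley, 1962), and serial dictatorship yields a matching that is Pareto optimal for the side that picks. So the basic mechanisms are decisive. They are anonymous by definition and consistent by Proposition~\ref{signs}.

Describe a two-couple configuration by $[(s_{12},t_{12}),(s_{21},t_{21})]$. For $\varepsilon,\delta\in\{1,-1\}$ let
\[
X_{\varepsilon,\delta}=[(\varepsilon,\delta),(\varepsilon,\delta)],\qquad
Y_{\varepsilon,\delta}=[(\varepsilon,\delta),(-\varepsilon,-\delta)].
\]
The basic mechanisms rejecting $X_{\varepsilon,\delta}$ are $B_{\varepsilon,\delta}$, $B_{\varepsilon,0}$ and $B_{0,\delta}$. Those rejecting $Y_{\varepsilon,\delta}$ are $B_{\varepsilon,\delta}$ and $B_{-\varepsilon,-\delta}$. Therefore only $B_{\varepsilon,\delta}$ rejects both $X_{\varepsilon,\delta}$ and $Y_{\varepsilon,\delta}$, only $B_{\varepsilon,0}$ rejects both $X_{\varepsilon,1}$ and $X_{\varepsilon,-1}$, and only $B_{0,\delta}$ rejects both $X_{1,\delta}$ and $X_{-1,\delta}$. A refinement of a mechanism rejects whatever that mechanism rejects, so no basic mechanism refines another.

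A configuration that is not minimally optimal has at least two couples and all signs equal to $1$. It is therefore rejected by $ST$, $PO_W$ and $PO_M$. Finally, $\Omega=X_{1,1}$ belongs to the other five.
\end{proof}

\section{Random labelings}\label{app-random}

We label the pairs in $W\times M$ so that, whichever matching is chosen, the labels between different couples can still be prescribed at will.

Fix $k\ge2$ and put $K=4k$. Let $\Lambda$ be a set of $q$ labels and, for $a,b\in[K]$, let $\Lambda_{ab}$ be a nonempty subset of $\Lambda$. Set
\[
m=(10kq)^4,\qquad r=2km,\qquad d=kr^k,\qquad L=K^2qd,\qquad N=KL.
\]
Since $64k^4q\le m$ and $2k\le m$, we have
\begin{equation}\label{size}
N=64k^4q\,(2km)^k\le m^{3k}=(10kq)^{12k}.
\end{equation}
Take sets $W$ and $M$ of $N$ women and $N$ men. Divide each into $K$ \emph{levels} of $L$ individuals, and write $\ell(z)\in[K]$ for the level of $z$. A \emph{labeling} assigns to every $(x,y)\in W\times M$ a label $\lambda(x,y)\in\Lambda_{\ell(x)\ell(y)}$. The \emph{type} of the pair $(x,y)$ is $(\ell(x),\ell(y),\lambda(x,y))$.

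Given a matching $\mu$ between $W$ and $M$, a type is \emph{frequent} if at least $d$ couples of $\mu$ have it. There are at most $K^2q$ types, so
\begin{equation}\label{rare}
\text{fewer than $L$ couples of $\mu$ have a type that is not frequent.}
\end{equation}

\begin{lemma}\label{labeling}
There is a labeling with the following property. Let $\mu$ be any matching between $W$ and $M$, let $h\le k$, and let $\tau_1,\dots,\tau_h$ be frequent types, not necessarily distinct, where $\tau_i$ has levels $(a_i,b_i)$. For all $i\ne j$ let $\lambda_{ij}\in\Lambda_{a_ib_j}$. Then $\mu$ has distinct couples $(x_1,y_1),\dots,(x_h,y_h)$, of types $\tau_1,\dots,\tau_h$, such that $\lambda(x_i,y_j)=\lambda_{ij}$ for all $i\ne j$.
\end{lemma}

\begin{proof}
We first find a labeling that satisfies the following condition.
\begin{itemize}
\item[$(*)$] Let $A$ and $A'$ be sets of $m$ woman--man pairs each, involving $4m$ distinct individuals. Suppose that all pairs in $A$ have levels $(a,b)$ and all pairs in $A'$ have levels $(a',b')$. Then, for all $\alpha\in\Lambda_{ab'}$ and $\beta\in\Lambda_{a'b}$, there are $(x,y)\in A$ and $(x',y')\in A'$ with $\lambda(x,y')=\alpha$ and $\lambda(x',y)=\beta$.
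\end{itemize}
Choose the labels independently, each uniformly from its allowed set, and fix $A,A',\alpha,\beta$. Each of the $m^2$ elements of $A\times A'$ has the two required labels with probability at least $q^{-2}$. These events are independent, because the $2m^2$ pairs whose labels they involve are all distinct. So all of them fail with probability at most $e^{-m^2/q^2}$. There are at most $N^{4m}q^2\le N^{6m}$ choices of $A,A',\alpha,\beta$. By \eqref{size}, and since $\ln m<\sqrt m=100k^2q^2$,
\[
6q^2\ln N\le18kq^2\ln m<m.
\]
Hence $N^{6m}e^{-m^2/q^2}<1$, and some labeling satisfies $(*)$. Fix such a labeling.

Now let $\mu$, the $\tau_i$ and the $\lambda_{ij}$ be as in the statement. As $d=kr^k$, there are pairwise disjoint sets $A_1,\dots,A_h$ of couples of $\mu$ such that $A_i$ consists of at least $r^h$ couples of type $\tau_i$. We show by induction on $h$ that the required couples can be chosen from any such sets, one from each. For $h=1$ there is nothing to prove.

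Let $h\ge2$. For $j\ge2$, call $(x,y)\in A_1$ and $(x',y')\in A_j$ \emph{compatible} if $\lambda(x,y')=\lambda_{1j}$ and $\lambda(x',y)=\lambda_{j1}$. Call a couple in $A_1$ \emph{bad for $j$} if it is compatible with fewer than $|A_j|/(2m)$ couples in $A_j$. If $m$ couples were bad for $j$, then more than $|A_j|/2\ge m$ couples in $A_j$ would be compatible with none of them, contradicting $(*)$. So fewer than $km$ couples are bad for some $j$. Since $|A_1|\ge r>km$, we can choose $(x_1,y_1)\in A_1$ that is bad for no $j$. Replace each $A_j$, $j\ge2$, by the set of its couples compatible with $(x_1,y_1)$. The new sets have at least $r^h/(2m)\ge r^{h-1}$ elements, and the induction hypothesis provides the remaining couples.
\end{proof}

\section{Proof of Theorem~\ref{universal}}\label{app-universal}

\subsection{The profile $p_k$}

We keep the notation of Appendix~\ref{app-random}. For $a,b\in[K]$, let $S_{ab}\subseteq\mathbb Z^2$ consist of:
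\begin{itemize}
\item the \emph{center} $(0,0)$;
\item the \emph{quadrant points} $(u,v)$ with $1\le|u|\le2b$ and $1\le|v|\le2a$;
\item the four \emph{tips} $(\pm(2b+1),0)$ and $(0,\pm(2a+1))$.
\end{itemize}
Put $\Lambda_{ab}=S_{ab}\times[k]\times[k]$ and let $\Lambda$ be the union of these sets. Then $q\le(4K+3)^2k^2$, so \eqref{size} gives $N\le k^{ck}$ for an absolute constant $c$.

Take a labeling as in Lemma~\ref{labeling}. If $\lambda(x,y)=(u,v,f,g)$, we call $(u,v)$ the \emph{scores} of the pair and of its type. The profile $p_k$ is defined as follows. Each woman ranks the men by decreasing $u$ and, for equal $u$, by increasing $f$. Each man ranks the women by decreasing $v$ and, for equal $v$, by increasing $g$. Remaining ties are broken arbitrarily.

The next lemma reduces the search for a copy of a configuration to a condition on its signs.

\begin{lemma}\label{copy}
Let $\mu\in\mathcal M(p_k)$, and let $X$ be a configuration with $h\le k$ numbered couples and signs $s_{ij},t_{ij}$. For $i\in[h]$ let $\tau_i$ be a frequent type with levels $(a_i,b_i)$ and scores $(u_i,v_i)$. Suppose that there are integers
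\[
U_i(-1)<u_i<U_i(1),\qquad V_i(-1)<v_i<V_i(1)\qquad(i\in[h])
\]
such that
\begin{equation}\label{fit}
\bigl(U_i(s_{ij}),V_j(t_{ij})\bigr)\in S_{a_ib_j}\qquad\text{for all }i\ne j.
\end{equation}
Then $(p_k,\mu)$ contains a copy of $X$.
\end{lemma}

\begin{proof}
In $X$, let $f_{ij}$ be the rank that the $i$th woman gives to the $j$th man, and let $g_{ij}$ be the rank that he gives to her. By \eqref{fit} we may apply Lemma~\ref{labeling} with
\[
\lambda_{ij}=\bigl(U_i(s_{ij}),V_j(t_{ij}),f_{ij},g_{ij}\bigr).
\]
We obtain couples $(x_1,y_1),\dots,(x_h,y_h)$ of $\mu$. Woman $x_i$ gives her partner the score $u_i$. She gives all the $y_j$ with $s_{ij}=1$ the same higher score, and all the $y_j$ with $s_{ij}=-1$ the same lower score. Within each of the two groups she ranks by increasing $f_{ij}$, and these numbers are distinct. So she orders $y_1,\dots,y_h$ exactly as the $i$th woman of $X$ orders the men of $X$. The same argument applies to each man $y_j$.
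\end{proof}

\subsection{The three cases}

\begin{proof}[Proof of Theorem~\ref{universal}]
Let $\mu\in\mathcal M(p_k)$. Below, $X$ is a configuration of size $h\le k$.

\medskip
\noindent\emph{Case 1. The scores of some frequent type are the center.}

Use this type for every $\tau_i$, and put $U_i(\sigma)=V_i(\sigma)=\sigma$ for $\sigma=\pm1$. The four points $(\pm1,\pm1)$ lie in every $S_{ab}$, so \eqref{fit} holds for every $X$. Any basic mechanism can serve as $B$.

\medskip
\noindent\emph{Case 2. The scores $(u,v)$ of some frequent type are a quadrant point.}

Let $(a,b)$ be the levels of this type, and put $\varepsilon=\sgn u$ and $\delta=\sgn v$. Use this type for every $\tau_i$, and put
\[
U_i(\varepsilon)=\varepsilon(2b+1),\qquad U_i(-\varepsilon)=0,\qquad
V_i(\delta)=\delta(2a+1),\qquad V_i(-\delta)=0.
\]
The inequalities in Lemma~\ref{copy} hold because $1\le|u|\le2b$ and $1\le|v|\le2a$. Let $X$ belong to $B_{\varepsilon,\delta}$. By Proposition~\ref{signs}$(i)$, $(s_{ij},t_{ij})\ne(\varepsilon,\delta)$ for all $i\ne j$. Hence the point in \eqref{fit} is the center or a tip of $S_{ab}$. So $(p_k,\mu)$ contains a copy of $X$, and we take $B=B_{\varepsilon,\delta}$.

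\medskip
\noindent\emph{Case 3. The scores of every frequent type are a tip.}

By \eqref{rare}, more than $(4k-1)L$ couples have a frequent type. Sort them by the direction $(\sgn u,\sgn v)$ of their scores. One of the four directions accounts for more than $(4k-1)L/4>(k-1)L$ of them.

Suppose that this direction is $(\varepsilon,0)$. Each level has only $L$ men, so the men in these couples occupy at least $k$ levels $b_1<\dots<b_k$. For each $i$ choose a frequent type $\tau_i$ with levels $(a_i,b_i)$, for some $a_i$, and scores $(\varepsilon(2b_i+1),0)$. Put
\[
U_i(\varepsilon)=\varepsilon(2b_i+2),\qquad U_i(-\varepsilon)=-\varepsilon,\qquad V_i(\sigma)=\sigma\quad(\sigma=\pm1).
\]
The inequalities in Lemma~\ref{copy} hold. Let $X$ belong to $B_{\varepsilon,0}$, and number its couples as in Proposition~\ref{signs}$(ii)$. If $s_{ij}=-\varepsilon$, the point in \eqref{fit} is $(-\varepsilon,t_{ij})$, a quadrant point. If $s_{ij}=\varepsilon$, then $i<j$, so $2b_i+2\le2b_j$. Hence $(\varepsilon(2b_i+2),t_{ij})$ is a quadrant point of $S_{a_ib_j}$ as well. So $(p_k,\mu)$ contains a copy of $X$, and we take $B=B_{\varepsilon,0}$.

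If the direction is $(0,\delta)$, the women occupy at least $k$ levels $a_1<\dots<a_k$. Choose frequent types $\tau_i$ with woman's level $a_i$ and scores $(0,\delta(2a_i+1))$. Put $V_i(\delta)=\delta(2a_i+2)$, $V_i(-\delta)=-\delta$ and $U_i(\sigma)=\sigma$. Let $X$ belong to $B_{0,\delta}$, numbered as in Proposition~\ref{signs}$(iii)$. Then $t_{ij}=\delta$ implies $2a_j+2\le2a_i$, and \eqref{fit} holds as before. We take $B=B_{0,\delta}$.

\medskip
It remains to prove the lower bound. Let a profile of size $n$ have the stated property, and take any of its matchings with the corresponding basic mechanism $B$. By Proposition~\ref{signs}, there are $\sigma,\sigma'\in\{1,-1\}$ such that every configuration with all $s_{ij}=\sigma$ and all $t_{ij}=\sigma'$ belongs to $B$. On $k$ fixed numbered couples there are $((k-1)!)^{2k}$ such configurations, since each individual may order the $k-1$ non-partners freely. Each of them is reproduced by an ordered $k$-tuple of couples of the matching, and different ones require different tuples. Thus $n^k\ge((k-1)!)^{2k}$.
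\end{proof}

\section{Proofs of the results of Sections~\ref{results} and~\ref{outside}}\label{app-main}

\begin{proof}[Proof of Theorem~\ref{eight}]
Let $F$ be admissible. For each $k\ge2$ choose $\mu_k\in F(p_k)$, and a basic mechanism for $(p_k,\mu_k)$ as in Theorem~\ref{universal}. Some basic mechanism $B$ is chosen for infinitely many $k$. Let $X$ belong to $B$, and take one such $k$ that is at least the size of $X$. Then $(p_k,\mu_k)$ contains a copy of $X$. This copy belongs to $F$ by consistency, and $X$ belongs to $F$ by anonymity. Hence $B\subseteq F$.

Since $B$ is admissible, an irreducible $F$ must equal $B$. Conversely, let $F$ be an admissible refinement of a basic mechanism $B'$. Then $B\subseteq F\subseteq B'$ for some basic $B$. Proposition~\ref{basic} gives $B=B'$, so $F=B'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{three}]
A refinement of a minimally optimal mechanism is minimally optimal. So the first claim follows from Theorem~\ref{eight} and Proposition~\ref{basic}. A side-exchanging renaming preserves stability and interchanges Pareto optimality for the women with Pareto optimality for the men. Hence $ST$ is symmetric, and a symmetric mechanism containing one of $PO_W$ and $PO_M$ contains both. As neither of these two contains the other, neither is symmetric. The last claim now follows from Theorem~\ref{eight} and Proposition~\ref{basic}.
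\end{proof}

\begin{proof}[Proof of Theorem~\ref{resolute}]
$(i)$ If $p$ has common preferences, then $PO_W(p)=PO_M(p)=\mathcal M(p)$ by Proposition~\ref{signs}. So $F$ contains neither $PO_W$ nor $PO_M$, and Theorem~\ref{three} gives $ST\subseteq F$.

$(ii)$ At a cyclic profile both matchings are stable, since each gives one side its first choices. At a non-cyclic profile of size $2$ the first-choice map has a $2$-cycle. So some woman and man rank each other first, and the stable matching is unique. In particular, $ST$ has the stated property.

Suppose that $F$ has it. A profile of size $2$ with common preferences is not cyclic, so $ST\subseteq F$ by $(i)$. It follows that $F$ and $ST$ agree on all profiles of size $2$. Every unstable configuration has an unstable subconfiguration of size $2$, so consistency gives $F\subseteq ST$.

$(iii)$ By Theorem~\ref{three} and the symmetry between the sides, it suffices to show $a_n(PO_W)\ge2^{n/6}$. Let $Z(p)$ be the number of men ranked first by exactly two women. For each of these men choose one of the two women, and run a serial dictatorship of the women in which the chosen ones pick first. Each chosen woman obtains her first choice, so different choices give different matchings. Thus $|PO_W(p)|\ge2^{Z(p)}$. For a uniformly random profile of size $n\ge2$,
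\[
\mathbb E[Z]=n\binom n2\frac1{n^2}\Bigl(1-\frac1n\Bigr)^{n-2}
=\frac n2\Bigl(1-\frac1n\Bigr)^{n-1}\ge\frac n{2e}>\frac n6.
\]
Jensen's inequality gives $a_n(PO_W)\ge2^{\mathbb E[Z]}\ge2^{n/6}$.

$(iv)$ Pittel (1989) proved that the expected number of stable matchings of a uniformly random profile of size $n$ is $(1+o(1))e^{-1}n\ln n$. Choose $n_0\ge2$ such that $a_n(ST)<2^{n/6}$ for all $n\ge n_0$. If $ST\subseteq F$ the claim is clear. Otherwise $(iii)$ gives strict inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{objections}]
Suppose that a basic mechanism $B$ rejects every member of $\mathcal O$. Since $B$ is admissible, every $B(p)$ is nonempty and consists of matchings that avoid $\mathcal O$. Conversely, assume $(i)$, and let $F$ select all the matchings that avoid $\mathcal O$. Then $F$ is admissible and rejects every member of $\mathcal O$. The basic mechanism contained in $F$ by Theorem~\ref{eight} rejects them too.

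If the members of $\mathcal O$ have size at most $k$ and $(ii)$ fails, then Theorem~\ref{universal} shows that no matching of $p_k$ avoids $\mathcal O$. Finally, by Proposition~\ref{signs}, testing $(ii)$ only requires inspecting the signs of each member of $\mathcal O$ and checking four directed graphs per member for cycles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{generalized}]
Fix $k\ge2$, and let $T$ consist of $-\infty$ and the integers of absolute value at most $2K+2$. Repeat the construction of Appendix~\ref{app-universal} with $S_{ab}$ replaced by
\[
\overline S_{ab}=S_{ab}\cup(\{-\infty\}\times T)\cup(T\times\{-\infty\}).
\]
In each list, place the option of staying single below the partners with finite score and above those with score $-\infty$. This defines a generalized profile $\overline p_k$. Let $\mu\in F(\overline p_k)$.

By individual rationality, the couples of $\mu$ have finite scores. No single woman and single man are acceptable to each other. Otherwise the subconfiguration formed by the two of them would belong to $F$, against weak unanimity. The two sides have equal size, so we can pair the single individuals arbitrarily and obtain a complete matching $\mu'$. Every added couple has a score $-\infty$.

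No type of an added couple is frequent for $\mu'$. Indeed, if it were, Lemma~\ref{labeling} with $h=2$ would give added couples $(x_1,y_1)$ and $(x_2,y_2)$ such that $(x_1,y_2)$ has scores $(0,0)$. Then $x_1$ and $y_2$ would be single under $\mu$ and acceptable to each other. So every frequent type of $\mu'$ has its scores in the corresponding $S_{ab}$, and all couples of that type are couples of $\mu$.

Let $X$ be a generalized configuration whose matching is complete and individually rational, with at most $k$ couples. Define its signs as before. Lemma~\ref{copy} extends to $X$ and $(\overline p_k,\mu)$, with frequency referring to $\mu'$ and with all $U_i(\sigma),V_i(\sigma)$ in $T$. Moreover, \eqref{fit} is now needed only when the $i$th woman and the $j$th man of $X$ are acceptable to each other. To see this, compute $f_{ij}$ and $g_{ij}$ ignoring the option of staying single. In $\lambda_{ij}$, replace the first score by $-\infty$ if he is unacceptable to her, and the second if she is unacceptable to him. Any label modified in this way is allowed. In the resulting subconfiguration each list shows, in order, the better partners, the actual partner, the worse acceptable partners, the option of staying single and the unacceptable partners. Each group is ordered as in $X$.

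Now one of the three cases of Appendix~\ref{app-universal} applies to $\mu'$, and the values $U_i(\sigma),V_i(\sigma)$ used there lie in $T$. By anonymity, consistency and weak unanimity, $(\overline p_k,\mu)$ contains no copy of $\Omega$ in which everybody is acceptable. This excludes Case~1 and, by Proposition~\ref{basic}, leaves three possibilities.

The first is Case~2 with $(\varepsilon,\delta)=(1,1)$. If $X$ belongs to $\overline{ST}$, then no $(s_{ij},t_{ij})$ equals $(1,1)$, and the argument of Case~2 gives a copy of $X$.

The second is Case~3 with direction $(1,0)$. Let $X$ belong to $\overline{PO}_W$. Draw an arc $i\to j$ when $s_{ij}=1$ and the $i$th woman is acceptable to the $j$th man. Trading along a directed cycle would be an individually rational Pareto improvement for the women. So there is no such cycle, and the couples can be numbered so that every arc $i\to j$ has $i<j$. The argument of Case~3 then gives \eqref{fit} for all mutually acceptable pairs, and hence a copy of $X$.

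The third is Case~3 with direction $(0,1)$, which gives the same conclusion for $\overline{PO}_M$.

One of the three possibilities occurs for infinitely many $k$. Consistency and anonymity complete the argument as in the proof of Theorem~\ref{eight}.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{2mm}

Alcalde, J., 1995. Exchange-proofness or divorce-proofness? Stability in one-sided matching markets. Economic Design 1, 275--287.

Bubboloni, D., Gori, M., Meo, C., 2025. Resolute and symmetric mechanisms for two-sided matching problems. Journal of Mathematical Economics 118, 103130. arXiv:2404.01404.

Ekici, \"O., Ertemel, S., Yenmez, M.B., 2026. Rawlsian equity: a new notion of fairness for the assignment problem. arXiv:2607.29080.

Endriss, U., 2020. Analysis of one-to-one matching mechanisms via SAT solving: impossibilities for universal axioms. Proceedings of the Thirty-Fourth AAAI Conference on Artificial Intelligence.

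Ergin, H.I., 2000. Consistency in house allocation problems. Journal of Mathematical Economics 34, 77--97.

Gale, D., Shapley, L.S., 1962. College admissions and the stability of marriage. American Mathematical Monthly 69, 9--15.

Klaus, B., 2017. Consistency and its converse for roommate markets. Games and Economic Behavior 104, 43--58.

Masarani, F., Gokturk, S.S., 1989. On the existence of fair matching algorithms. Theory and Decision 26, 305--322.

Ne\v{s}et\v{r}il, J., R\"odl, V., 1978. On a probabilistic graph-theoretical method. Proceedings of the American Mathematical Society 72, 417--421.

Nizamogullari, D., \"Ozkal-Sanver, \.I., 2014. Characterization of the core in full domain marriage problems. Mathematical Social Sciences 69, 34--42.

\"Ozkal-Sanver, \.I., 2004. A note on gender fairness in matching problems. Mathematical Social Sciences 47, 211--217.

Pittel, B., 1989. The average number of stable matchings. SIAM Journal on Discrete Mathematics 2, 530--549.

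Roth, A.E., 1982. The economics of matching: stability and incentives. Mathematics of Operations Research 7, 617--628.

Sasaki, H., Toda, M., 1992. Consistency and characterization of the core of two-sided matching problems. Journal of Economic Theory 56, 218--227.

Thomson, W., 2011. Consistency and its converse: an introduction. Review of Economic Design 15, 257--291.

Toda, M., 2006. Monotonicity and consistency in matching markets. International Journal of Game Theory 34, 13--31.

\endgroup

\end{document}
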